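\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mydef}{Definition}
\DeclareMathOperator{\fdim}{fdim}
\DeclareMathOperator{\fDim}{fDim}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\lDim}{lDim}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\unp}{unp}
\newcommand{\yes}{\mathrm{YES}}
\newcommand{\no}{\mathrm{NO}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\res}{\upharpoonright}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\NPpoly}{\mathrm{NP/poly}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Dichotomy for Polynomial-Size Dimensions\\ via Learning Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
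\maketitle

\begin{abstract}
We compare the dimensions that learning functions and martingales assign to sets of infinite binary sequences when both are computed by polynomial-size circuits. We prove an unconditional dichotomy. Either the two dimensions agree on every set, or for all $0\le\alpha\le\beta\le1$ there is a compact set with learning dimension $\alpha$ and martingale dimension $\beta$. Thus a single disagreement, however small, yields a set with dimensions $0$ and $1$. The same alternative governs strong dimension. The main step amplifies the gap between entropy and unpredictability for sets that small circuits can recognize but need not be able to sample. The first alternative holds if $\NP\subseteq\Ppoly$. The second holds if some $\NP$ problem with unique witnesses of linear length needs exponential-size circuits in the worst case.
\end{abstract}

\section{Introduction}

Effective fractal dimensions arise from Lutz's description of Hausdorff dimension by betting strategies \cite{Lutz03a}. Lower semicomputable strategies give algorithmic dimension \cite{Lutz03b}, which Mayordomo identified with the lower rate of Kolmogorov complexity \cite{May02}. Polynomial-time strategies give the dimension used in complexity theory. Here we work with strategies computed by polynomial-size circuits, and we call the resulting notion \emph{feasible dimension}. Since such circuits amount to polynomial time with an arbitrary tally oracle, feasible dimension is related to polynomial-time dimension much as Hausdorff dimension is related to algorithmic dimension by the point-to-set principle \cite{LL18}.

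Learning theory offers a different approach. Following Osherson and Weinstein \cite{OW08}, Zaffora Blando \cite{ZB21} characterized Martin-L\"of randomness by \emph{learning functions}. These answer $\yes$ or $\no$ on each prefix of a sequence, and they may answer $\yes$ at least $m$ times only on a set of measure at most $2^{-m}$. Lutz and Migunov \cite{LM24} showed that the best achievable frequency of $\yes$ answers determines the Hausdorff and packing dimensions and their algorithmic versions. They also showed that polynomial-time learning functions suffice for Zaffora Blando's theorem. These two results invite the question whether efficient learning functions characterize efficient dimension. The difficulty is one of timing. A learner may verify a pattern after reading it, whereas a gambler has to anticipate it.

Related questions have conditional answers. Hitchcock and Vinodchandran \cite{HV06} turned sparse $\NP$ sets into betting strategies by approximate counting, which uses an oracle from the polynomial hierarchy. Hirahara and Nanashima \cite{HN25} showed that efficiently generated sequences can be extrapolated efficiently if $\NP$ is easy on average; see also \cite{KK25}. In the other direction, Nandakumar, Pulari, Akhil S, and Sarma \cite{NPSS24} showed that if one-way functions exist, then polynomial-time dimension can exceed the polynomial-time Kolmogorov complexity rate by $1-\varepsilon$. Hitchcock, Sekoni, and Shafei \cite{HSS25} separated counting dimension from polynomial-time dimension under the same assumption.

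In this paper we obtain, for polynomial-size circuits, the largest possible separation from the weakest possible hypothesis, namely that some separation exists. Our main theorem says that exactly one of the following holds.
\begin{enumerate}
\item[(I)] Learning dimension equals feasible dimension for every set.
\item[(II)] Every pair $0\le\alpha\le\beta\le1$ occurs as the learning dimension and the feasible dimension of a compact set.
\end{enumerate}
Learning dimension never exceeds feasible dimension, so in case (II) no further relation between the two values holds. In particular, if gamblers can win at some exponential rate on each set of learning dimension $0$, then they can match the exact rate of the learners on every set. The same alternative holds for the strong dimensions. We also prove the corresponding dichotomy for learners whose $\yes$ counts are certified by nondeterministic circuits. These are the feasible counterparts of the lower semicomputable learners of \cite{LM24}.

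The proof rests on an amplification result, Theorem \ref{amp}. If some family of sets recognized by small circuits cannot be predicted at its entropy rate, then some such family has entropy rate near $0$ and unpredictability near $1$. For \emph{samplable} sources, amplification of this kind is the construction of pseudorandom generators from false entropy \cite{HILL99,HRV13,VZ12}; see also \cite{HMS23}. Those constructions run the sampler, both to produce their output and to increase its length. A learning function supplies only a membership test. This is the setting of Goldberg and Sipser's work on compressing sparse languages \cite{GS91,TVZ05}, and we know of no earlier theorem that amplifies an arbitrary linear gap in it.

Our construction first finds a recognizable set on which hardness is widely spread. It then uses the columnwise hashing of Haitner, Reingold, and Vadhan \cite{HRV13} to split tuples of elements into nearly uniform hash values and remainders. Many tuples are made to share their hash values through a Nisan--Wigderson design \cite{NW94}, so that little besides the remainders has to be written down. Small lookup tables take the place of the missing sampler.

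Deciding the dichotomy in favor of (II) would prove $\NP\not\subseteq\Ppoly$. Section \ref{hard} derives (II) from hardness assumptions that are not known to imply one-way functions, including a worst-case one. Our arguments use nonuniformity throughout, and we do not claim the dichotomy for uniform polynomial time.

\section{Preliminaries}

Logarithms are to base $2$. We write $\mathbf C=\zo^\infty$ for Cantor space, $X\res n$ for the $n$-bit prefix of $X$, and $v\sqsubseteq w$ when $v$ is a prefix of $w$. As in \cite{LM24}, $\lambda$ denotes both the empty string and Lebesgue measure on $\mathbf C$.

A rational-valued function is \emph{feasible} if polynomial-size circuits compute it exactly, as a pair of binary integers. Sums, products, and quotients of polynomially many such values can again be computed in polynomial size, as can comparisons with $2^{-tn}$ for a fixed rational $t$.

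Throughout, $\Delta$ is either $\Ppoly$ or $\NPpoly$. A \emph{$\Delta$-circuit} is an ordinary circuit in the first case and a nondeterministic circuit in the second. We combine $\Delta$-circuits only by conjunction and by deterministic computation of their inputs. Martingales and predictors are computed by ordinary circuits in both cases.

\section{Feasible dimensions and learning dimensions}

A \emph{martingale} is a function $d:\zo^*\to[0,\infty)$ with $d(\lambda)=1$ and $2d(w)=d(w0)+d(w1)$. It \emph{$s$-succeeds} on $X$ if
\[\limsup_{n\to\infty}\frac{\log d(X\res n)}{n}\ge1-s,\]
and it \emph{strongly $s$-succeeds} on $X$ if this holds with $\liminf$. The Hausdorff dimension $\dim_H(\Gamma)$ of $\Gamma\subseteq\mathbf C$ is the infimum of the $s\ge0$ for which one martingale $s$-succeeds on every $X\in\Gamma$ \cite{Lutz03a}. Strong success gives the packing dimension $\dim_P(\Gamma)$ in the same way \cite{AHLM07}.

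\begin{mydef}
The \emph{feasible dimension} $\fdim(\Gamma)$ and the \emph{strong feasible dimension} $\fDim(\Gamma)$ are these two infima with the martingale required to be feasible.
\end{mydef}

For $l:\zo^*\to\{\yes,\no\}$, let $\#l(w)$ be the number of prefixes $v\sqsubseteq w$ with $l(v)=\yes$.

\begin{mydef}[\cite{ZB21,LM24}]
The function $l$ is a \emph{learner} if, for all $m\in\mathbb N$,
\begin{equation}\label{measure}
\lambda(\{Y\in\mathbf C\mid \#l(Y\res n)\ge m\text{ for some }n\})\le2^{-m}.
\end{equation}
A learner \emph{$s$-learns} $X$ if $\limsup_n \#l(X\res n)/n\ge1-s$. It \emph{strongly $s$-learns} $X$ if this holds with $\liminf$.
\end{mydef}

\begin{theorem}[\cite{LM24}]\label{LM}
The infimum of the $s\ge0$ for which one learner $s$-learns every $X\in\Gamma$ is $\dim_H(\Gamma)$. For strong learning the infimum is $\dim_P(\Gamma)$.
\end{theorem}

Lutz and Migunov obtain the algorithmic dimensions by requiring the frequency of $\yes$ answers to be lower semicomputable. We place our resource bound on the same quantity.

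\begin{mydef}
A \emph{$\Delta$-learner} is a learner $l$ with $\{(w,m)\mid\#l(w)\ge m\}\in\Delta$. The \emph{learning dimension} $\ldim_\Delta(\Gamma)$ and the \emph{strong learning dimension} $\lDim_\Delta(\Gamma)$ are the infima in Theorem \ref{LM} taken over $\Delta$-learners.
\end{mydef}

A $\Ppoly$-learner is simply a learner computed by polynomial-size circuits.

\begin{observation}\label{easy}
For every $\Gamma\subseteq\mathbf C$,
\[\dim_H(\Gamma)\le\ldim_\Delta(\Gamma)\le\fdim(\Gamma),\qquad
\dim_P(\Gamma)\le\lDim_\Delta(\Gamma)\le\fDim(\Gamma).\]
\end{observation}
\begin{proof}
The left inequalities follow from Theorem \ref{LM}. For the right ones we count the doublings of a feasible martingale $d$, as in \cite{LM24}. The feasible function $g(w)=\lfloor\log\max_{v\sqsubseteq w}d(v)\rfloor$ starts at $0$ and grows by $0$ or $1$ with each bit. Let $l$ say $\yes$ when it grows. Then $\#l=g$, and (\ref{measure}) is Ville's inequality for $d$.
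\end{proof}

\section{Entropy and unpredictability}

We next formulate a finite version of the comparison between learners and gamblers.

A \emph{predictor} on $\zo^n$ is a nonnegative rational-valued function $\pi$ on strings of length at most $n$, with $\pi(\lambda)=1$ and $\pi(w)=\pi(w0)+\pi(w1)$ for $|w|<n$. Its \emph{size} is that of a smallest circuit computing it. We put $\pi(u\mid w)=\pi(wu)/\pi(w)$, or $2^{-|u|}$ if $\pi(w)=0$. The \emph{loss} of $\pi$ on $x$ is $-\log\pi(x)$. If $x$ is cut into blocks, this loss is the sum of the nonnegative conditional losses on the blocks.

A \emph{family} $A$ is a sequence of sets $A_k\subseteq\zo^{n_k}$ with $n_k\to\infty$. It is a \emph{$\Delta$-family} if $A_k$ is accepted by a $\Delta$-circuit of size $n_k^{O(1)}$. We usually suppress $k$ and write $A\subseteq\zo^n$. Asymptotic notation then refers to $k\to\infty$, and finitely many members may be discarded.

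\begin{mydef}
The \emph{entropy rate} of a family $A$ is
\[\ent(A)=\limsup\frac{\log\max\{1,|A|\}}{n}.\]
Its \emph{unpredictability} $\unp(A)$ is the infimum of the $t\ge0$ for which there are predictors of size $n^{O(1)}$ with loss at most $tn$ on every element of $A$, for all but finitely many members. We say that $\Delta$ \emph{has a gap} if $\ent(A)<\unp(A)$ for some $\Delta$-family $A$.
\end{mydef}

These are finite forms of the entropy rates of \cite{HV06} and the log-loss unpredictability of \cite{Hit03}. Clearly $\ent(A)\le\unp(A)\le1$. The average of $m$ predictors has, on each string, loss at most $\log m$ more than the best of them. Hence $\unp(A\cup A')=\max\{\unp(A),\unp(A')\}$ for memberwise unions.

The first lemma removes the predictable part of a family by arithmetic coding. For the general relation between this coding and prediction, see \cite{HMS23,MMP26}.

\begin{lemma}\label{compress}
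If $A$ is a $\Delta$-family and $\tau>\unp(A)$, then there is a $\Delta$-family $A'$ with $\ent(A')=\ent(A)/\tau$ and $\unp(A')\ge\unp(A)/\tau$.
\end{lemma}
\begin{proof}
Take feasible predictors $\pi$ with $\pi(x)\ge2^{-\tau n}$ on $A$. Let $I_\lambda=[0,1)$, and split each $I_w$ into consecutive half-open intervals $I_{w0}$ and $I_{w1}$ of lengths $\pi(w0)$ and $\pi(w1)$. The endpoints are feasible. Put $m=\lceil\tau n\rceil+1$. For $x\in A$ the interval $I_x$ contains a dyadic interval of length $2^{-m}$. Let $c(x)\in\zo^m$ name the leftmost one, and let $A'=c(A)$.

The map $c$ is injective, which gives the entropy rate. To recognize $u\in A'$, find bit by bit the $x\in\zo^n$ whose interval contains the point $0.u$, and check that $x\in A$ and $c(x)=u$.

Let $\pi'$ be a feasible predictor on $\zo^m$. Spreading each mass $\pi'(u)$ evenly over the dyadic interval of $u$ gives a probability measure on $[0,1)$. Its distribution function at a rational point is computed from at most $m+1$ values of $\pi'$. So the measure $\pi''(w)$ of $I_w$ is a feasible predictor on $\zo^n$. Since $\pi''(x)\ge\pi'(c(x))$ on $A$, we get $\unp(A)\le\tau\unp(A')$.
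\end{proof}

The hard elements of a family may form a tiny part of it. The next lemma remedies this. Its deletion procedure is in the spirit of hard-core arguments \cite{Imp95}. The additional point is that the set on which given predictors fail is itself recognizable.

\begin{lemma}\label{core}
Let $A$ be a $\Delta$-family with $\ent(A)\le s<t<\unp(A)$, where $t$ is rational, and let $\delta>0$. There are a $\Delta$-family $L$ with $\ent(L)\le s$ and nonempty subsets $D\subseteq L$ such that
\begin{enumerate}
\item $|D|\ge2^{-\delta n}|L|$, and
\item all feasible predictors have average loss at least $(t-o(1))n$ on $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_0$ be the infimum of $\ent(L)$ over all $\Delta$-families with $\unp(L)>t$. Since $A$ is one of them, we can choose such an $L$ with $\ent(L)\le s$ and $\ent(L)<s_0+\delta/2$.

Fix an integer $c\ge2$ and treat each member of $L$ as follows. As long as some predictor of size at most $n^c$ has loss at most $tn$ on more than a $1/c$ fraction of the remaining strings, delete the strings on which it does. This stops within $cn$ rounds. Let $R^c$ be the family that remains.

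Membership in $R^c$ is tested by testing membership in $L$ and evaluating the chosen predictors, so $R^c$ is a $\Delta$-family. The average of these predictors shows that $\unp(L\setminus R^c)\le t$. Hence $\unp(R^c)>t$. It follows that $R^c$ has infinitely many nonempty members and that $\ent(R^c)\ge s_0$. So infinitely many members satisfy
\[|R^c|\ge2^{(s_0-\delta/2)n}\ge2^{-\delta n}|L|.\]

Choose one such index $k_c$ for each $c$, with $k_2<k_3<\cdots$. Restrict $L$ to these indices, and let $D=R^c$ at index $k_c$. At that index, every predictor of size at most $n^c$ has average loss at least $(1-1/c)tn$ on $D$. This proves 2.
\end{proof}

\section{Gap amplification via shared hash values}

The following lemma is the heart of the paper. It removes nearly all the entropy of $L$ while keeping the excess of its unpredictability over its entropy.

\begin{lemma}\label{share}
Let $0\le s<t<1$ and $\delta>0$, and let $L$ and $D$ satisfy the conclusions of Lemma \ref{core}. Then there is a $\Delta$-family $B$ with
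\[\ent(B)\le\frac{4\delta}{1-s},\qquad \unp(B)\ge1-\frac{1-t}{1-s}.\]
\end{lemma}
\begin{proof}
Let $r=\lceil C\log n\rceil$, where the constant $C$ is so large that
\begin{equation}\label{C}
\exp(-r\delta^2/6)+2^{-\delta r/2}\le n^{-5}.
\end{equation}
Note that $2^r=n^{O(1)}$. Consider a random $r\times n$ matrix whose rows are independent uniform elements of $D$, and let $\xi_1,\dots,\xi_n$ be its columns. Let $h_j$ be the Shannon entropy of the $j$th bit of a row given the earlier bits of that row, so that $\sum_jh_j=\log|D|$. Put
\[a_j=\max\{0,\lfloor r(h_j-2\delta)\rfloor\},\quad b_j=r-a_j,\quad a=\sum_ja_j,\quad b=\sum_jb_j=rn-a.\]
We have $r\log|D|-2\delta rn-n\le a\le r\log|D|$. So for large $n$,
\begin{equation}\label{ab}
a\ge r\log|L|-4\delta rn,\qquad b\ge(1-s-o(1))rn.
\end{equation}

\medskip\noindent\emph{Step 1: splitting the columns.}
Identify $\zo^r$ with the field of order $2^r$. For a nonzero field element $\theta_j$, write $\theta_j\xi_j$ as a concatenation $y_jv_j$ with $|y_j|=a_j$ and $|v_j|=b_j$. We claim that $\theta_j$ can be fixed so that the conditional distribution of $y_j$ given $\xi_{<j}$ is, on average over $\xi_{<j}$, within statistical distance $n^{-5}$ of uniform.

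We may assume $a_j>0$. The variable $-\log\Pr[\xi_j\mid\xi_{<j}]$ is a sum of $r$ independent copies of a variable $Z\ge0$ with mean $h_j$. Also $\E Z^2\le3$, because $p\log^2p\le3/2$ on $(0,1]$. From $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ we get $\E\exp(-\delta Z/3)\le\exp(-\delta h_j/3+\delta^2/6)$. By Markov's inequality, the event
\[\Pr[\xi_j\mid\xi_{<j}]>2^{-r(h_j-\delta)}\]
therefore has probability at most $\exp(-r\delta^2/6)$.

Fix a value of $\xi_{<j}$. Let $P$ be the conditional distribution of $\xi_j$ with its atoms larger than $2^{-r(h_j-\delta)}$ removed, and let $\kappa\le1$ be its remaining mass. Let $P_\theta$ be the image of $P$ under the map taking $\xi$ to the first $a_j$ bits of $\theta\xi$, and let $U$ be uniform on $\zo^{a_j}$. For a uniform nonzero $\theta$, two distinct points collide with probability at most $2^{-a_j}$. Thus
\[\E_\theta\|P_\theta-\kappa U\|_2^2\le\|P\|_2^2\le2^{-r(h_j-\delta)},\]
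and Cauchy--Schwarz gives $\E_\theta\|P_\theta-\kappa U\|_1\le2^{-\delta r/2}$. This is the leftover hash argument \cite{HILL99}. Restoring the removed mass, averaging over $\xi_{<j}$, and using (\ref{C}) proves the claim.

Fix these $\theta_j$. Matrices now correspond bijectively to pairs $(y,v)$, where $y=y_1\cdots y_n\in\zo^a$ and $v=v_1\cdots v_n\in\zo^b$. Let $\mu$ be the distribution of the pair obtained from our random matrix. Let $R(y)$ be the set of $v$ such that all rows of the matrix of $(y,v)$ lie in $L$. Then $\sum_y|R(y)|=|L|^r$, so by (\ref{ab}) a uniform $y$ satisfies
\begin{equation}\label{fiber}
\E_y|R(y)|\le2^{4\delta rn}.
\end{equation}

\medskip\noindent\emph{Step 2: prescribing the hash values.}
Define a second distribution $\nu$ on pairs. Choose $y$ uniformly. For $j=1,\dots,n$, draw $v_j$ from its conditional distribution under $\mu$ given $y_{\le j}$ and $v_{<j}$, taking $v_j=0^{b_j}$ if the condition has probability $0$. We write $v=F(y,\rho)$, where the randomness $\rho$ is independent of $y$. The function $F$ need not be feasible. What matters is that
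\begin{equation}\label{causal}
\text{the $j$th block of $F(y,\rho)$ depends only on $y_{\le j}$ and $\rho$.}
\end{equation}
Couple $\mu$ and $\nu$ one column at a time. By Step 1, the first disagreement occurs in column $j$ with probability at most $n^{-5}$. So $\mu$ and $\nu$ are within statistical distance $n^{-4}$. In particular,
\begin{equation}\label{valid}
\Pr_\nu[v\notin R(y)]\le n^{-4}.
\end{equation}

\medskip\noindent\emph{Step 3: the remainders are hard to predict.}
An \emph{online rule} is a polynomial-size circuit that, given $j$, $y_{\le j}$, and $v_{<j}$, outputs a probability distribution $Q_j$ on $\zo^{b_j}$ as a list of rationals. Its loss is $\sum_j-\log Q_j(v_j)$. We claim that its expected loss $\Lambda$ under $\nu$ satisfies
\begin{equation}\label{online}
\Lambda\ge b-(1-t)rn-o(rn).
\end{equation}

Let $Q_j'$ be the average of $Q_j$ and the uniform distribution. This change adds at most $n$ to the loss and bounds the loss by $b+n\le2rn$. So the new expected loss under $\mu$ is at most $\Lambda+n+o(1)$.

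Given $\xi_{<j}$, assign probability $2^{-a_j}Q_j'(v_j)$ to the column $\theta_j^{-1}(y_jv_j)$, where $Q_j'$ is computed using that $y_j$. This is a distribution on the $2^r$ possible columns. By summing over columns we can factor it, in polynomial size, into conditional probabilities for the successive entries of the column. In this way we predict the entries of the matrix with expected total loss at most $a+\Lambda+n+o(1)$.

Some row accounts for at most a $1/r$ fraction of this expectation. The other rows are independent of it, so we can fix them without increasing its expected loss. The prediction for each entry of the chosen row now depends only on the earlier entries of that row. We have obtained a feasible predictor on $\zo^n$, and property 2 of $D$ gives
\[a+\Lambda+n+o(1)\ge(t-o(1))rn.\]
Since $a=rn-b$, this is (\ref{online}).

\medskip\noindent\emph{Step 4: the family $B$.}
Choose a prime $q$ with $n\le q\le2n$, and regard $1,\dots,n$ as distinct elements of $\mathbb F_q$. A \emph{line} is an affine function $i:\mathbb F_q\to\mathbb F_q$. There are $M=q^2$ lines, and two distinct lines agree in at most one place. A \emph{seed} $z$ consists of strings $z_{j,u}\in\zo^{a_j}$ for $1\le j\le n$ and $u\in\mathbb F_q$, so $|z|=qa$. Given a \emph{shift} $\sigma^i=\sigma^i_1\cdots\sigma^i_n\in\zo^a$ for each line $i$, define $y^i(z)\in\zo^a$ by
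\begin{equation}\label{design}
y^i_j(z)=z_{j,i(j)}\oplus\sigma^i_j.
\end{equation}
Fix an order on the lines. Let $B$ consist of all strings
\begin{equation}\label{string}
(v^i_1)_i\;(v^i_2)_i\;\cdots\;(v^i_n)_i\;z
\end{equation}
such that $v^i=v^i_1\cdots v^i_n\in R(y^i(z))$ for every line $i$. Thus all the first blocks are written first, then all the second blocks, and so on, with the seed at the end. By (\ref{ab}), the length of these strings is
\[N=Mb+qa=(1+o(1))Mb.\]

If the shifts are independent and uniform, then for each fixed $z$ so are the strings $y^i(z)$. By (\ref{fiber}), $\E|B|\le2^{qa+4\delta rnM}$. Fix shifts for which $|B|$ is at most this bound. Then (\ref{ab}) gives $\ent(B)\le4\delta/(1-s)$. Membership in $B$ is a conjunction of $rM$ tests of membership in $L$, so $B$ is a $\Delta$-family.

\medskip\noindent\emph{Step 5: $B$ is hard to predict.}
Suppose that feasible predictors $\pi$ have loss at most $\tau N$ on $B$. After averaging $\pi$ with the uniform predictor, the loss is at most $\tau N+1$ on $B$ and at most $N+1$ everywhere.

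Form a random string (\ref{string}) by choosing $z$ uniformly and setting $v^i=F(y^i(z),\rho^i)$ with independent $\rho^i$. Each pair $(y^i,v^i)$ has distribution $\nu$. By (\ref{valid}), the string lies outside $B$ with probability at most $Mn^{-4}=o(1)$. So its expected loss is at most $(\tau+o(1))N$. Conditional losses are nonnegative. Hence there is a line $i$ for which the expected total loss on the blocks $v^i_1,\dots,v^i_n$ is at most
\[(\tau+o(1))N/M=(\tau+o(1))b.\]
Without increasing this expectation, fix all $\rho^{i'}$ with $i'\ne i$ and all $z_{j,u}$ with $u\ne i(j)$. The pair $(y^i,v^i)$ still has distribution $\nu$.

Consider a line $i'\ne i$. If it agrees with $i$ nowhere in $\{1,\dots,n\}$, then $v^{i'}$ is now constant. Otherwise it agrees with $i$ at exactly one place $j_0$, and $v^{i'}$ is a function of $y^i_{j_0}$ alone. This function has a table with at most $2^r$ entries. By (\ref{causal}), the blocks of $v^{i'}$ before the $j_0$th are constant.

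Using these tables, a polynomial-size circuit can compute from $y^i_{\le j}$ and $v^i_{<j}$ the whole part $w$ of (\ref{string}) that precedes $v^i_j$. It can then output the distribution $\pi(\,\cdot\mid w)$ on $\zo^{b_j}$. Since $N=n^{O(1)}$, this is an online rule, and (\ref{online}) gives
\[(\tau+o(1))b\ge b-(1-t)rn-o(rn).\]
Dividing by $b$ and using (\ref{ab}), we conclude that $\tau\ge1-(1-t)/(1-s)$.
\end{proof}

\begin{theorem}\label{amp}
If $\Delta$ has a gap, then for every $\varepsilon>0$ there is a $\Delta$-family $B$ with $\ent(B)\le\varepsilon$ and $\unp(B)\ge1-\varepsilon$.
\end{theorem}
\begin{proof}
Let $A$ witness the gap, and put $s=\ent(A)/\unp(A)<1$. Choose a rational $t\in(s,1)$ with $1-t\le\varepsilon(1-s)$. Lemma \ref{compress}, with $\tau$ slightly larger than $\unp(A)$, gives a $\Delta$-family $A'$ with $\ent(A')\le s$ and $\unp(A')>t$. Apply Lemmas \ref{core} and \ref{share} with $\delta=\varepsilon(1-s)/4$.
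\end{proof}

\section{Feasible dimension via learning functions}

We return to infinite sequences, beginning with the case in which there is no gap.

\begin{lemma}\label{collapse}
Assume that $\Delta$ has no gap. For every $\Delta$-learner $l$ and all $0\le s<t<1$, there is a feasible martingale that $t$-succeeds on every sequence that $l$ $s$-learns, and strongly $t$-succeeds on every sequence that $l$ strongly $s$-learns.
\end{lemma}
\begin{proof}
Choose $s'\in(s,t)$, and consider the sets
\[T_n=\{w\in\zo^n\mid\#l(w)\ge(1-s')n\}\]
used in \cite{LM24}. They form a $\Delta$-family, and $|T_n|\le2^{s'n}$ by (\ref{measure}). Since there is no gap, there are feasible predictors $\pi_n$ with loss at most $tn$ on $T_n$ for all large $n$.

Let $d_n$ be the martingale that bets only at positions $j$ with $\lceil\sqrt n\rceil<j\le n$, where it multiplies its capital by $2\pi_n(w_j\mid w\res(j-1))$. Put
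\[d(w)=\sum_{n\ge1}\frac{d_n(w)}{n(n+1)}=\frac1{|w|^2+1}+\sum_{1\le n\le|w|^2}\frac{d_n(w)}{n(n+1)}.\]
The first expression shows that $d$ is a martingale. The second, which holds because $d_n(w)=1$ for $n>|w|^2$, shows that it is feasible. For large $n$ and $w\in T_n$ we have $d_n(w)\ge2^{n-\lceil\sqrt n\rceil}\pi_n(w)$, so $\log d(w)\ge(1-t)n-o(n)$.

If $l$ $s$-learns $X$, then $X\res n\in T_n$ for infinitely many $n$. If $l$ strongly $s$-learns $X$, this holds for all large $n$.
\end{proof}

For the rest of this section, up to the main theorem, assume that $\Delta$ has a gap, and fix $0\le\alpha\le\beta\le1$. The polynomial bound in Theorem \ref{amp} depends on $\varepsilon$. To obtain a single learner, we use each hard set only at positions that exceed the size of its circuit.

Put $E_1=0$. For $k=2,3,\dots$, Theorem \ref{amp} gives a family with entropy rate below $1/k$ and unpredictability above $1-1/k$. Let its $\Delta$-circuits have size at most $n^{c_k}$, where $c_k\ge1$ is an integer. Choose a nonempty member $B_k\subseteq\zo^{n_k}$ such that, with $S_k=n_k^{kc_k}$,
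\begin{enumerate}
\item[(i)] $n_k\ge\max\{k^2,E_{k-1}\}$ and $|B_k|\le2^{n_k/k}$, and
\item[(ii)] no predictor of size at most $S_k^k$ has loss at most $(1-1/k)n_k$ on every element of $B_k$.
\end{enumerate}
This is possible because, for fixed $k$, the size bound in (ii) is polynomial in $n_k$, so that infinitely many nonempty members satisfy (ii). Put $E_k=S_k(1+kn_k)$. Then $E_{k-1}\le S_k$, $E_k\le S_k^2$, and $kn_k\le S_k/k$.

\emph{Stage $k$} consists of the positions $S_k+1,\dots,E_k$. Divide it into $S_k$ \emph{frames}, each made of $k$ \emph{slots} of length $n_k$. In each frame, declare $\lfloor(\beta-\alpha)k\rfloor$ slots \emph{hard}, declare the positions of $\lfloor\alpha k\rfloor$ other slots \emph{free}, and declare the remaining positions \emph{zero}. Each position outside the stages is also declared free or zero, in a way that we specify later.

A string is \emph{legal} if it has a $0$ at each of its zero positions and, for every $k$, each hard slot of stage $k$ that it completes holds an element of $B_k$. Let $\Gamma$ be the nonempty compact set of sequences all of whose prefixes are legal. Let $\varphi(n)$ and $\zeta(n)$ count the free positions and the zero positions among the first $n$.

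\begin{lemma}\label{formulas}
For every choice of the positions outside the stages,
\begin{align*}
\ldim_\Delta(\Gamma)&=\liminf_n\frac{\varphi(n)}n,&\fdim(\Gamma)&=1-\limsup_n\frac{\zeta(n)}n,\\
\lDim_\Delta(\Gamma)&=\limsup_n\frac{\varphi(n)}n,&\fDim(\Gamma)&=1-\liminf_n\frac{\zeta(n)}n.
\end{align*}
\end{lemma}
\begin{proof}
We use repeatedly that a slot meeting the first $n$ positions has length at most $\sqrt n$, because $S_k\ge n_k^2$.

We first build a learner. Give each zero position credit $1$, and give each hard slot of stage $k$ credit $\lfloor(1-1/k)n_k\rfloor$. Let $c(n)$ be the total credit of the zero positions and completed hard slots among the first $n$ positions. Then $c(n)=n-\varphi(n)-o(n)$. By (i), at most a $2^{-c(n)}$ fraction of $\zo^n$ is legal.

The learner spends this credit at the rate of at most one $\yes$ per bit. Put $f(0)=0$ and $f(n)=\min\{f(n-1)+1,c(n)\}$, so that
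\[f(n)=\min_{0\le m\le n}\,(c(m)+n-m).\]
At most one slot straddles position $m$, so $c(n)-c(m)\le n-m+\sqrt n$. Hence $c(n)-\sqrt n\le f(n)\le c(n)$. Let $l(w)=\yes$ exactly when $w$ is nonempty and legal and $f(|w|)>f(|w|-1)$.

For $m\ge1$, let $N_m$ be the least $n$ with $f(n)=m$, if there is one. Prefixes of legal strings are legal. Therefore $\#l(w)\ge m$ if and only if $N_m$ exists, $N_m\le|w|$, and $w\res N_m$ is legal. Since $c(N_m)\ge m$, condition (\ref{measure}) holds. Each hard slot in $w$ is tested by a $\Delta$-circuit of size at most $|w|$, so $l$ is a $\Delta$-learner. On every $X\in\Gamma$ it achieves $\#l(X\res n)=f(n)=n-\varphi(n)-o(n)$. This gives the upper bounds on the learning dimensions.

Given any martingale $d$, build $X\in\Gamma$ by choosing at each free position a bit that does not increase $d$. Elsewhere $d$ at most doubles, so $\log d(X\res n)\le n-\varphi(n)$. Thus $\dim_H(\Gamma)\ge\liminf\varphi(n)/n$ and $\dim_P(\Gamma)\ge\limsup\varphi(n)/n$. Observation \ref{easy} now gives the lower bounds on the learning dimensions.

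The feasible martingale that stakes everything on $0$ at the zero positions, and abstains elsewhere, has capital $2^{\zeta(n)}$ on $\Gamma$. This gives the upper bounds on the feasible dimensions.

Finally, let $d$ be any feasible martingale. Build $X\in\Gamma$, again choosing a bit that does not increase $d$ at each free position. Suppose that a hard slot of stage $k$ begins just after the prefix $w$, and that $d(w)>0$. Then
\[\pi(u)=2^{-|u|}d(wu)/d(w)\]
is a predictor on $\zo^{n_k}$. Its size is $E_k^{O(1)}$, which is at most $S_k^k$ for large $k$. For such $k$, (ii) lets us fill the slot with some $u\in B_k$ satisfying $d(wu)\le2^{n_k/k}d(w)$. If $k$ is small or $d(w)=0$, use any element of $B_k$. The completed hard slots contribute at most $o(n)$ to $\log d(X\res n)$, and an incomplete one contributes at most $\sqrt n$. So $\log d(X\res n)\le\zeta(n)+o(n)$, which gives the remaining lower bounds.
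\end{proof}

Our main result follows.

\begin{theorem}\label{main}
Let $\Delta$ be $\Ppoly$ or $\NPpoly$. Exactly one of the following holds.
\begin{enumerate}
\item[(I)] $\ldim_\Delta(\Gamma)=\fdim(\Gamma)$ for every $\Gamma\subseteq\mathbf C$.
\item[(II)] For all $0\le\alpha\le\beta\le1$ there is a compact $\Gamma\subseteq\mathbf C$ with $\ldim_\Delta(\Gamma)=\alpha$ and $\fdim(\Gamma)=\beta$.
\end{enumerate}
Alternative (II) holds if and only if $\Delta$ has a gap.
\end{theorem}
\begin{proof}
The alternatives exclude each other. If there is no gap, then Lemma \ref{collapse} and Observation \ref{easy} give (I).

If there is a gap, use the construction above with all positions outside the stages free. In a frame of stage $k$, the proportions of free and zero positions are $\alpha+O(1/k)$ and $1-\beta+O(1/k)$, and the frame has length at most $S_k/k$. Hence
\[\varphi(n)\ge\alpha n-o(n),\qquad\zeta(n)\le(1-\beta)n+o(n).\]
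Since $S_k/E_k\to0$, both bounds are attained up to $o(n)$ at $n=E_k$. Lemma \ref{formulas} gives (II).
\end{proof}

For $\Delta=\Ppoly$, the learner built for (II) needs little nonuniformity. If stage $k$ is the last to begin before position $n$, then the circuits for $B_2,\dots,B_k$ have size at most $n^{1/k}$. So this learner runs in polynomial time with $n^{o(1)}$ bits of advice.

\section{Strong feasible dimension via learning functions}

The strong dimensions obey the same dichotomy, with the same dividing line.

\begin{theorem}\label{strong}
If $\Delta$ has no gap, then $\lDim_\Delta(\Gamma)=\fDim(\Gamma)$ for every $\Gamma\subseteq\mathbf C$. If $\Delta$ has a gap, then for all $0\le\alpha\le\beta\le1$ there is a compact $\Gamma$ with $\lDim_\Delta(\Gamma)=\alpha$ and $\fDim(\Gamma)=\beta$.
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{collapse} and Observation \ref{easy}. For the second, declare all positions outside the stages zero. Then $\varphi(n)\le\alpha n+o(n)$ and $\zeta(n)\ge(1-\beta)n-o(n)$, and both bounds are attained up to $o(n)$ at $n=E_k$. Apply Lemma \ref{formulas}.
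\end{proof}

\begin{corollary}
For each of $\Delta=\Ppoly$ and $\Delta=\NPpoly$, the following are equivalent.
\begin{enumerate}
\item $\ldim_\Delta(\Gamma)=\fdim(\Gamma)$ for all $\Gamma$.
\item $\lDim_\Delta(\Gamma)=\fDim(\Gamma)$ for all $\Gamma$.
\item Every compact $\Gamma$ with $\ldim_\Delta(\Gamma)=0$ has $\fdim(\Gamma)<1$.
\item Every compact $\Gamma$ with $\lDim_\Delta(\Gamma)=0$ has $\fDim(\Gamma)<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorems \ref{main} and \ref{strong}, each statement holds exactly when $\Delta$ has no gap.
\end{proof}

\section{Gaps via hardness assumptions}\label{hard}

We end with sufficient conditions for each alternative. The first is the approximate counting argument of Hitchcock and Vinodchandran \cite{HV06}.

\begin{proposition}
If $\NP\subseteq\Ppoly$, then (I) holds for both choices of $\Delta$.
\end{proposition}
\begin{proof}
Under the hypothesis, nondeterministic circuits can be made deterministic at polynomial cost, and the polynomial hierarchy lies in $\Ppoly$. Stockmeyer \cite{Sto85} showed that the number of inputs accepted by a circuit can be approximated within a factor $1+1/n$ in polynomial time with a $\Sigma_2^p$ oracle. So for a $\Delta$-family $A$ we can feasibly estimate from above, within this factor, the number of elements of $A$ extending a given string. Predict each bit in proportion to the estimates for the two extensions. Every $x\in A$ then receives probability at least $(1+1/n)^{-n}/|A|$, so $\unp(A)=\ent(A)$.
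\end{proof}

To obtain (II), it now suffices to exhibit a gap of any size. Part 1 below adapts Hirahara's use of computational depth \cite{Hir21}. Part 3 combines the Nisan--Wigderson generator with a counting idea of Feigenbaum and Fortnow \cite{FF93}.

\begin{theorem}
Assumption 1 or 2 below implies (II) for both choices of $\Delta$. Assumption 3 implies (II) for $\Delta=\NPpoly$.
\begin{enumerate}
\item Some language $Q$ has a polynomial-time verifier under which each $x\in Q$ has exactly one witness, of length $C|x|$ for a constant $C$, and for some $\varepsilon>0$ the circuit complexity of $Q$ exceeds $2^{\varepsilon n}$ for infinitely many $n$.
\item For some $\gamma\in(0,1)$ there are polynomial-size circuits $G_n:\zo^{\lfloor(1-\gamma)n\rfloor}\to\zo^n$ such that every language in $\Ppoly$ containing at least half the strings of each large length meets the range of $G_n$ for infinitely many $n$.
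\item For some $Q\in\NP$ and $\gamma>0$, every polynomial-size circuit family disagrees with $Q$ on at least a $\gamma$ fraction of $\zo^n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

Assumption 2 asks only for a hitting set generator. It holds if there are one-way functions secure against polynomial-size circuits \cite{HILL99}.

\begin{proof}
A gap for $\Ppoly$ is also a gap for $\NPpoly$. So in parts 1 and 2 we suppose that $\Ppoly$ has no gap and derive a contradiction.

1. Let $\eta=1/J$ for a large integer $J$. Let $W_0$ be the set of strings $xw$ such that $x\in Q\cap\zo^n$ and $w$ is its witness. Suppose that $0\le j\le J$ and that we have a $\Ppoly$-family $W_j\subseteq W_0$ with $|W_j|\le2^{(1-j\eta)n}$. For large $n$, there are feasible predictors with $\pi_j(xw)\ge2^{-(1-j\eta+\eta)n}$ on $W_j$. Put
\[W_{j+1}=\{xw\in W_j\mid\pi_j(x)>2^{-(1-j\eta-\eta)n}\}.\]
This is a $\Ppoly$-family. Since witnesses are unique, $|W_{j+1}|\le2^{(1-(j+1)\eta)n}$.

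The set $W_{J+1}$ is empty, and $\pi_j(w\mid x)\ge2^{-2\eta n}$ on $W_j\setminus W_{j+1}$. Given $x$, list for each $j\le J$ all $w$ satisfying this inequality, and run the verifier on them. Each list can be built one bit at a time, since at most $2^{2\eta n}$ prefixes of each length satisfy the inequality. This decides $Q$ in time $2^{2\eta n}n^{O(1)}$ with polynomial advice, and hence by circuits of size $2^{5\eta n}$ for large $n$. Take $5\eta<\varepsilon$.

2. The strings $G_n(u)u$ form a $\Ppoly$-family with at most $2^{(1-\gamma)n}$ elements. Fix a rational $t\in(1-\gamma,1)$. For large $n$, feasible predictors satisfy $\pi(G_n(u))\ge\pi(G_n(u)u)\ge2^{-tn}$ for all $u$. The set $\{x\in\zo^n\mid\pi(x)<2^{-tn}\}$ has polynomial-size circuits, omits at most $2^{tn}$ strings, and misses the range of $G_n$.

3. Fix $\delta\in(0,1/4)$ with $\mathcal H(2\delta)<\gamma$, where $\mathcal H$ is the binary entropy function. Use (\ref{design}) with every $a_j=1$ and a prime $q\in[n^2,2n^2]$, so that $|z|=qn=o(M)$. Let $\chi(z)\in\zo^M$ record which of the strings $y^i(z)$ lie in $Q$, and let $p$ be the density of $Q$ in $\zo^n$. By Hoeffding's inequality and a union bound over $z$, for large $n$ there are shifts for which every $\chi(z)$ has between $(p-\delta)M$ and $(p+\delta)M$ ones.

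Let $B$ consist of the $v\in\zo^M$ that have at least $(p-\delta)M$ ones and satisfy $v\le\chi(z)$ coordinatewise for some $z$. This is an $\NPpoly$-family containing every $\chi(z)$. Each of its elements differs from some $\chi(z)$ in at most $2\delta M$ places, so $\ent(B)\le\mathcal H(2\delta)<\gamma$.

Suppose that feasible predictors have loss at most $\tau M$ on $B$. Guess each bit of $\chi(z)$ to be the value that the predictor considers more likely. A wrong guess corresponds to a loss of at least $1$. So for some line $i$, the guess is wrong with probability at most $\tau$ over $z$. Fix the seed bits off this line without increasing that probability. Every other bit of $\chi(z)$ then depends on at most one bit of $y^i(z)$. For all large $n$, this yields polynomial-size circuits that disagree with $Q$ on at most a $\tau$ fraction of $\zo^n$. Hence $\unp(B)\ge\gamma$, and $\NPpoly$ has a gap.
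\end{proof}

\begin{thebibliography}{99}
\bibitem{AHLM07} K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{FF93} J. Feigenbaum and L. Fortnow. Random-self-reducibility of complete sets. \emph{SIAM J. Comput.} 22, 1993.
\bibitem{GS91} A. V. Goldberg and M. Sipser. Compression and ranking. \emph{SIAM J. Comput.} 20, 1991.
\bibitem{HMS23} I. Haitner, N. Mazor, and J. Silbak. Incompressibility and next-block pseudoentropy. \emph{ITCS}, 2023.
\bibitem{HRV13} I. Haitner, O. Reingold, and S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. \emph{SIAM J. Comput.} 42, 2013.
\bibitem{HILL99} J. H{\aa}stad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28, 1999.
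\bibitem{Hir21} S. Hirahara. Average-case hardness of NP from exponential worst-case hardness assumptions. \emph{STOC}, 2021.
\bibitem{HN25} S. Hirahara and M. Nanashima. Complexity-theoretic universal inductive inference. ECCC TR25-092.
\bibitem{Hit03} J. M. Hitchcock. Fractal dimension and logarithmic loss unpredictability. \emph{Theoret. Comput. Sci.} 304, 2003.
\bibitem{HSS25} J. M. Hitchcock, A. Sekoni, and H. Shafei. Counting martingales for measure and dimension in complexity classes. arXiv:2508.07619.
\bibitem{HV06} J. M. Hitchcock and N. V. Vinodchandran. Dimension, entropy rates, and compression. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{Imp95} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem{KK25} V. Kabanets and A. Kolokolova. Chain rules for time-bounded Kolmogorov complexity. ECCC TR25-089.
\bibitem{Lutz03a} J. H. Lutz. Dimension in complexity classes. \emph{SIAM J. Comput.} 32, 2003.
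\bibitem{Lutz03b} J. H. Lutz. The dimensions of individual strings and sequences. \emph{Inform. and Comput.} 187, 2003.
\bibitem{LL18} J. H. Lutz and N. Lutz. Algorithmic information, plane Kakeya sets, and conditional dimension. \emph{ACM Trans. Comput. Theory} 10, 2018.
\bibitem{LM24} J. H. Lutz and A. N. Migunov. Algorithmic dimensions via learning functions. arXiv preprint, July 2024.
\bibitem{May02} E. Mayordomo. A Kolmogorov complexity characterization of constructive Hausdorff dimension. \emph{Inform. Process. Lett.} 84, 2002.
\bibitem{MMP26} N. Mazor, A. Morgan, and R. Pass. Language modeling is monotone compression. arXiv:2610.11031.
\bibitem{NPSS24} S. Nandakumar, S. Pulari, Akhil S, and S. Sarma. One-way functions and polynomial time dimension. arXiv:2411.02392.
\bibitem{NW94} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.} 49, 1994.
\bibitem{OW08} D. Osherson and S. Weinstein. Recognizing strong random reals. \emph{Rev. Symb. Log.} 1, 2008.
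\bibitem{Sto85} L. Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.} 14, 1985.
\bibitem{TVZ05} L. Trevisan, S. Vadhan, and D. Zuckerman. Compression of samplable sources. \emph{Comput. Complexity} 14, 2005.
\bibitem{VZ12} S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. \emph{STOC}, 2012.
\bibitem{ZB21} F. Zaffora Blando. A learning-theoretic characterisation of Martin-L\"of randomness and Schnorr randomness. \emph{Rev. Symb. Log.} 14, 2021.
\end{thebibliography}

\end{document}
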